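\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Low-Rank Coreset Guarantee\\ for Data Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data selection asks for a few weighted examples whose loss tracks that of a whole dataset, chosen while evaluating the loss only rarely. Cohen-Addad, Kunapuli, Mirrokni, Nikdan, Woodruff and Zhou [arXiv 2026] gave a guarantee with $O(1/\eps^2)$ examples for losses that are approximately quadratic along a rank-$k$ approximation of the data. Their proof builds a sensitivity score, estimates its total, and applies Bernstein's inequality.

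In this paper, we prove their theorem in about a dozen lines, using only the triangle inequality and Chebyshev's inequality. We sample from the plain average of three distributions. The algorithm makes the same $k$ loss queries as theirs, but does not need to know the constants in the regularity assumption. The proof also shows that the Frobenius-norm term in their error bound can be deleted.
\end{abstract}

\section{Introduction}
Running a large model on every available example is expensive, so one would like a small weighted sample that has nearly the same total loss as the dataset. Sampling in proportion to the loss would be ideal, but it requires the very evaluations that we want to avoid. A line of work begun by Sener and Savarese~\cite{SS18} therefore relies on a cheap embedding of the data. Axiotis et al.~\cite{ACH24} query the loss at $k$ cluster centers and extrapolate to the remaining points. Cohen-Addad et al.~\cite{CKM26} extrapolate instead from the $k$ basis vectors of a low-rank approximation.

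Both of the latter papers sample in proportion to a single upper bound on the loss, in which each term is weighted by a regularity constant. The analysis must then control the total of this upper bound. In the low-rank setting this is delicate, since the extrapolated loss can far exceed every true loss. This suggests a question:
\begin{quote}
Is there a sampling distribution for which the low-rank guarantee can be read directly from the assumption?
\end{quote}
There is one: normalize each of the three terms of the upper bound separately, and take the average.

\section{Methodology and Contributions}
We identify examples with their embeddings. Thus the dataset $D$ consists of $n$ points of $\R^m$, which are also the rows of an $n\times m$ matrix, and the loss is a function $\ell:\R^m\to[0,\infty)$. Given orthonormal vectors $v_1,\ldots,v_k$ with $k\ge1$, write
\[\alpha_i(x)=\langle x,v_i\rangle,\qquad v(x)=\sum_{i=1}^k\alpha_i(x)v_i,\qquad r(x)=x-v(x).\]
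The following is Assumption~2.1 of~\cite{CKM26}, which we need only at the data points.

\begin{assumption}\label{ass}
There are constants $\lambda,\gamma>0$ such that every $x\in D$ satisfies
\[|\ell(x)-\ell(v(x))|\le\lambda\|r(x)\|_2^2,\qquad
\Bigl|\ell(v(x))-\sum_{i=1}^k\alpha_i(x)^2\ell(v_i)\Bigr|\le\gamma\sum_{i=1}^k\bigl(\alpha_i(x)^2+1\bigr)\ell(v_i).\]
\end{assumption}

\paragraph{Interpretation of the assumption.}
The $k$ numbers $\ell(v_i)$ predict the loss at every data point, up to three errors: a relative one, a constant one, and one proportional to the squared residual. The appendix of~\cite{CKM26} has $|\alpha_i^2-1|$ in place of $\alpha_i^2+1$. That version implies Assumption~\ref{ass}, so our results cover both.

\medskip
Let $\Phi_k(D)=\min_{\mathrm{rank}(B)\le k}\|D-B\|_F^2$. For a set $S$ with weights $w$, put
\[L=\sum_{x\in D}\ell(x),\qquad R=\sum_{x\in D}\|r(x)\|_2^2,\qquad \Delta(S)=\Bigl|L-\sum_{x\in S}w(x)\ell(x)\Bigr|.\]
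Throughout, $\max\ell$ denotes the maximum over $D\cup\{v_1,\ldots,v_k\}$; Section~\ref{sec:problem} discusses this convention.

\begin{theorem}[Coreset Guarantee for Loss Approximation]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $\eps>0$. Algorithm~\ref{alg} queries $\ell$ only at $v_1,\ldots,v_k$ and returns a weighted set $S\subseteq D$ of at most $\lceil 90/\eps^2\rceil$ points such that, with probability at least $0.9$,
\[\Delta(S)\le\eps\,\bigl(L+\gamma kn\max\ell+\lambda R\bigr).\]
In particular, when the $v_i$ are a basis for a best rank-$k$ approximation of $D$, we have $R=\Phi_k(D)$, and so with the same probability
\begin{equation}\label{eq:source}
\Delta(S)\le\eps\,\bigl(L+\gamma\|D\|_F^2+\gamma kn\max\ell+2\lambda\Phi_k(D)\bigr).
\end{equation}
\end{theorem}

The bound~\eqref{eq:source} is the main theorem of~\cite{CKM26} (Theorem~2.2 there), for the basis that their algorithm computes. Dividing by $n$ gives the statement for average losses. Since our basis is arbitrary, their Theorem~2.3 follows as well. Let $\Phi_k^{\mathrm{row}}(D)$ be the least total squared distance from $D$ to the span of $k$ of its rows.

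\begin{theorem}[Coreset Guarantee via Row Subset Selection]\label{thm:rows}
Let $c\ge2$ be a constant. Suppose that Assumption~\ref{ass} holds for an orthonormal basis $v_1,\ldots,v_t$ of the span of some rows of $D$, where $1\le t\le2k$ and $R\le c\,\Phi_k^{\mathrm{row}}(D)$. Then $t$ loss queries suffice to find a weighted set $S\subseteq D$ of $O(1/\eps^2)$ points such that, with probability at least $0.9$,
\[\Delta(S)\le\eps\,\bigl(L+\gamma kn\max\ell+\lambda\Phi_k^{\mathrm{row}}(D)\bigr).\]
\end{theorem}

\section{Related Works}
\paragraph{Sensitivity sampling.}
Sampling by upper bounds on the contributions of individual points was developed for coresets in~\cite{LS10,FL11}. The only earlier proof of the low-rank guarantee that we know is the one in~\cite{CKM26}, which follows the clustering argument of~\cite{ACH24}. It samples in proportion to
\begin{equation}\label{eq:score}
\sigma(x)=(1+\gamma)\sum_{i=1}^k\alpha_i(x)^2\ell(v_i)+\gamma k\xi+\lambda\|r(x)\|_2^2,\qquad\text{where }\xi\ge\max_i\ell(v_i).
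\end{equation}
It then bounds $\sum_x\sigma(x)$ in terms of $\|D\|_F^2$, bounds the second moment and the range of a sample separately, and inserts these into Bernstein's inequality.

We keep the observation of~\cite{CKM26} that $\ell\le\sigma$. Our distribution is normalized by construction, no matrix norm enters the argument, and a single pointwise inequality leads to the conclusion. Finishing with a second-moment bound is standard (see~\cite{LS10,BLK17}), but that substitution alone would not prove~\eqref{eq:source}. The earlier argument ends with $\gamma\xi\|D\|_F^2$ where the statement has $\gamma\|D\|_F^2$, and sampling by~\eqref{eq:score} can violate~\eqref{eq:source} (Example~\ref{ex}). Our proof gives the stated bound, and also the variant with $\xi$ (Remark~\ref{rem}).

\paragraph{Mixture sampling.}
Averaging several distributions, so that the importance weights stay bounded, is the defensive mixture method of Hesterberg~\cite{Hes95}; see also Owen and Zhou~\cite{OZ00}. The construction closest to ours is the lightweight coreset of Bachem, Lucic and Krause~\cite{BLK18}, which averages the uniform distribution with a squared-distance distribution. Separately normalized low-rank and residual scores appear in regression and subspace approximation~\cite{DMM06,LMW26}. The error bound $\eps n\max\ell$ for uniform sampling is recorded in~\cite{ACH24}. What we add is the use of a mixture for this theorem, together with the split at $\gamma=1/2$ described in Section~\ref{sec:alg}.

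\section{Preliminaries}
By the Eckart--Young theorem~\cite{EY36}, projecting the rows of $D$ onto its top $k$ right singular vectors gives a best rank-$k$ approximation. Hence one singular value decomposition provides a basis with $R=\Phi_k(D)$.

We use Chebyshev's inequality in the following form. If $Z$ is the average of $s$ independent copies of a random variable $X$, and $u>0$, then
\[\Pr\bigl[\,|Z-\mathbb{E}[X]|>u\,\bigr]\le\frac{\mathbb{E}[X^2]}{su^2}.\]

\section{Problem Definition}
\subsection{Batch Data Selection with Few Loss Queries}\label{sec:problem}
As in~\cite{ACH24,CKM26}, the algorithm sees all of $D$, accesses $\ell$ through queries, and must make $\Delta(S)$ small. The query count is not written in the theorem of~\cite{CKM26}, but it is what gives the theorem content. With $n$ queries, a single point $x$ of positive loss and weight $L/\ell(x)$ has no error at all, and if $L=0$ any point will do. We therefore allow ourselves only the $k$ queries made by their algorithm.

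The range of $\max\ell$ is also left implicit in~\cite{CKM26}. Any range containing $D\cup\{v_1,\ldots,v_k\}$ gives a bound implied by ours. If the range is $D$ alone or the basis alone, then every algorithm needs $\Omega(n)$ queries or output points (Proposition~\ref{prop}), so the trivial solution above is optimal up to a constant factor.

\subsection{Algorithm: Mixture Sampling for Low-Rank Loss Approximation}\label{sec:alg}
Algorithm~\ref{alg} gives equal probability mass to the predicted loss, the uniform distribution, and the squared residual. It does not use $\gamma$, $\lambda$ or $\max\ell$.

\begin{algorithm}[!htb]
\caption{Mixture Sampling for Low-Rank Loss Approximation}\label{alg}
\begin{algorithmic}[1]
\Require Dataset $D$ of $n$ points; orthonormal vectors $v_1,\ldots,v_k$; accuracy $\eps>0$.
\State Query $\ell(v_1),\ldots,\ell(v_k)$. Set $q(x)\gets\sum_{i}\alpha_i(x)^2\ell(v_i)$ and $Q\gets\sum_{x\in D}q(x)$.
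\State For $x\in D$, reading any fraction $0/0$ as $1/n$, set
\[p(x)\gets\frac13\left(\frac{q(x)}{Q}+\frac1n+\frac{\|r(x)\|_2^2}{R}\right).\]
\State Draw $s=\lceil90/\eps^2\rceil$ independent points from $p$. Each draw of $x$ adds $\frac{1}{s\,p(x)}$ to its weight $w(x)$.
\State \textbf{return} the set $S$ of drawn points, with weights $w$.
\end{algorithmic}
\end{algorithm}

The idea of the analysis is as follows. When $\gamma\ge1/2$, the permitted error is so large that the uniform component suffices. When $\gamma<1/2$, the assumption forces the total prediction $Q$ to be at most twice the quantity that multiplies $\eps$ in the error bound. Each term of the upper bound on $\ell$ is then covered by its own component of $p$. The full proof is in Appendix~\ref{app:proofs}.

Rows suitable for Theorem~\ref{thm:rows} can be found as in~\cite{CKM26}. For $k\le t\le n$, Guruswami and Sinop~\cite[Theorem~1.1]{GS12} find, in deterministic polynomial time, $t$ rows whose span has $R\le\frac{t+1}{t+1-k}\Phi_k(D)$. Since $\Phi_k(D)\le\Phi_k^{\mathrm{row}}(D)$, taking $t=2k$ (or all rows, if $n<2k$) gives $c=2$. Theorem~\ref{thm:main} does not use this result.

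\begin{thebibliography}{CKM+26}
\bibitem[ACH+24]{ACH24} K.~Axiotis, V.~Cohen-Addad, M.~Henzinger, S.~Jerome, V.~Mirrokni, D.~Saulpic, D.~P. Woodruff, and M.~Wunder. Data-efficient learning via clustering-based sensitivity sampling: Foundation models and beyond. In \emph{ICML}, 2024. arXiv:2402.17327.

\bibitem[BLK17]{BLK17} O.~Bachem, M.~Lucic, and A.~Krause. Practical coreset constructions for machine learning. arXiv:1703.06476, 2017.

\bibitem[BLK18]{BLK18} O.~Bachem, M.~Lucic, and A.~Krause. Scalable $k$-means clustering via lightweight coresets. In \emph{KDD}, 2018. arXiv:1702.08248.

\bibitem[CKM+26]{CKM26} V.~Cohen-Addad, S.~Kunapuli, V.~Mirrokni, M.~Nikdan, D.~P. Woodruff, and S.~Zhou. Active learning with low-rank structure for data selection. arXiv:2606.16045, 2026.

\bibitem[DMM06]{DMM06} P.~Drineas, M.~W. Mahoney, and S.~Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. In \emph{SODA}, 2006.

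\bibitem[EY36]{EY36} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1(3), 1936.

\bibitem[FL11]{FL11} D.~Feldman and M.~Langberg. A unified framework for approximating and clustering data. In \emph{STOC}, 2011.

\bibitem[GS12]{GS12} V.~Guruswami and A.~K. Sinop. Optimal column-based low-rank matrix reconstruction. In \emph{SODA}, 2012. arXiv:1104.1732.

\bibitem[Hes95]{Hes95} T.~Hesterberg. Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics}, 37(2), 1995.

\bibitem[LMW26]{LMW26} H.~Lin, V.~Mirrokni, and D.~P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.

\bibitem[LS10]{LS10} M.~Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. In \emph{SODA}, 2010.

\bibitem[OZ00]{OZ00} A.~Owen and Y.~Zhou. Safe and effective importance sampling. \emph{Journal of the American Statistical Association}, 95(449), 2000.

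\bibitem[SS18]{SS18} O.~Sener and S.~Savarese. Active learning for convolutional neural networks: A core-set approach. In \emph{ICLR}, 2018.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=\max\ell$ and $W=L+\gamma knM+\lambda R$. We may assume $W>0$, since otherwise $\ell$ vanishes on $D$. By Assumption~\ref{ass} and the triangle inequality, every $x\in D$ satisfies
\begin{equation}\label{eq:triangle}
|\ell(x)-q(x)|\le\gamma q(x)+\gamma kM+\lambda\|r(x)\|_2^2.
\end{equation}
We claim that $\ell(x)\le9Wp(x)$. If $\gamma\ge1/2$, then $\ell(x)\le M\le2W/n\le6Wp(x)$. If $\gamma<1/2$, then summing~\eqref{eq:triangle} over $D$ gives $Q\le\gamma Q+W$, so $Q\le2W$ and $(1+\gamma)Q\le3W$. Hence, by~\eqref{eq:triangle},
\begin{equation}\label{eq:dominate}
\ell(x)\le(1+\gamma)Q\cdot\frac{q(x)}{Q}+\gamma knM\cdot\frac1n+\lambda R\cdot\frac{\|r(x)\|_2^2}{R}\le3W\cdot3p(x),
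\end{equation}
which proves the claim.

The weighted loss of $S$ is the average of $s$ independent copies of $X=\ell(x)/p(x)$, where $x\sim p$. We have $\mathbb{E}[X]=L\le W$ and $0\le X\le9W$, so $\mathbb{E}[X^2]\le9W^2$. Chebyshev's inequality gives $\Pr[\Delta(S)>\eps W]\le9/(s\eps^2)\le0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Apply Theorem~\ref{thm:main} to $v_1,\ldots,v_t$ with accuracy $\eps/c$, and note that $L+\gamma tn\max\ell+\lambda R\le c\,(L+\gamma kn\max\ell+\lambda\Phi_k^{\mathrm{row}}(D))$.
\end{proof}

\begin{remark}\label{rem}
Let $\xi=\max_i\ell(v_i)$ and $W'=L+\gamma\xi(\|D\|_F^2+kn)+\lambda R$. The proof in~\cite{CKM26} ends with the bound $\eps W'$, for $R=\Phi_k(D)$. Algorithm~\ref{alg} meets this bound too. Indeed, \eqref{eq:triangle} holds with $\xi$ in place of $M$. Summing it and using $Q\le\xi\|D\|_F^2$ gives $Q\le W'$, and also $\gamma Q\le W'$. So for every $\gamma$, inequality~\eqref{eq:dominate} and the last paragraph of the proof hold with $\xi,W'$ in place of $M,W$. Since $W$ and $W'$ are not random, $\Delta(S)\le\eps\min\{W,W'\}$ with probability at least $0.9$.
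\end{remark}

\section{Examples Concerning the Statement of Theorem~\ref{thm:main}}
This section justifies two comments made earlier and plays no part in the proofs above. We take $m=k=1$ and $v_1=1$, so that all residuals vanish and $\Phi_1(D)=0$. Every loss below satisfies
\begin{equation}\label{eq:line}
|\ell(y)-y^2\ell(1)|\le\gamma\,|y^2-1|\,\ell(1)\qquad\text{for all }y\in\R,
\end{equation}
and hence both versions of the assumption.

\begin{example}[Sampling by~\eqref{eq:score} does not give~\eqref{eq:source}]\label{ex}
Fix $\eps<1/6$, $n\ge4$ and any sample size $s$. Let $D$ consist of $n-1$ points of $[0,1]$ and one point $N>1$. Let $\ell$ be the constant $b=\|D\|_F^2$, so that~\eqref{eq:line} holds with $\gamma=1$. With $\xi=b$, the score is $\sigma(x)=b(2x^2+1)$, and the probability $\pi$ of drawing $N$ tends to $1$ as $N\to\infty$. Choose $N$ with $\pi^s>1/2$. If all $s$ draws equal $N$, the estimate is $b/\pi<2b$, and the error exceeds $(n-2)b\ge nb/2$. But~\eqref{eq:source} allows an error of only $\eps(2n+1)b<nb/2$.
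\end{example}

\begin{proposition}\label{prop}
Let $\eps<1/6$, and replace $\max\ell$ in~\eqref{eq:source} by either $\max_i\ell(v_i)$ or $\max_{x\in D}\ell(x)$. Suppose that an algorithm meets the resulting bound with probability at least $0.9$ on all $n$-point instances, using at most $t$ queries and returning at most $s$ points of $\R^m$. Then $t+s\ge0.8n$.
\end{proposition}

\begin{proof}
Take $N>0$ with $1\notin[N,2N]$, and let $D$ consist of distinct points $x_1,\ldots,x_n\in[N,2N]$. Put $\gamma=\max_{x\in D}x^2/|x^2-1|$ and $b=\gamma\|D\|_F^2$. Define $\ell_0=0$ on $D$ and $\ell_0(y)=by^2/N^2$ elsewhere. For $1\le j\le n$, obtain $\ell_j$ from $\ell_0$ by changing the value at $x_j$ to $b$. All these losses satisfy~\eqref{eq:line}, because its left side is zero off $D$ and at most $y^2\ell(1)$ on $D$.

The term $\gamma kn\max\ell$ is at most $\gamma nb/N^2$ under the first replacement, and at most $\gamma nb$ under the second. We have $\gamma\to1$ as $N\to\infty$ and $\gamma\to0$ as $N\to0$, so in either case we can choose $N$ to make this term at most $b$. The allowed error is then at most $3\eps b<b/2$, whereas the total losses of $\ell_0$ and $\ell_j$ differ by $b$.

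Choose $j$ uniformly, and run the algorithm on $\ell_0$ and $\ell_j$ with the same random bits. With probability at least $1-(t+s)/n$, the first run neither queries nor returns $x_j$. The two runs then produce the same weighted loss, so one of them fails. Thus $1-(t+s)/n\le0.2$.
\end{proof}

In particular, although $\gamma\|D\|_F^2$ can be deleted from~\eqref{eq:source}, an algorithm with few queries and few output points cannot dispense with both terms involving $\gamma$.

\section{Conclusion}
For the equal mixture of the predicted-loss, uniform and residual distributions, the low-rank coreset guarantee of~\cite{CKM26} reduces to the inequality $\ell\le9Wp$. This gives a short proof with the same $k$ queries and $O(1/\eps^2)$ sample size, an error bound with one term fewer, and an algorithm with no regularity constants to tune.

\end{document}
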